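# Model-Based Reinforcement Learning with Multinomial Logistic Transitions: Minimax Regret at Every Parameter Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Markov decision processes whose transitions follow a multinomial logistic (MNL) model with an unknown $d$-dimensional core. Hwang and Oh (2023) proved a regret bound of $\tilde O(\kappa^{-1}dH^2\sqrt K)$ over $K$ episodes of length $H$, where $\kappa$ bounds products of transition probabilities from below. Later work moved $\kappa^{-1}$ into an additive term. We drop the assumption on $\kappa$ and determine the minimax regret. Let $R\ge1$ be twice the product of the feature and parameter norm bounds. With a fixed initial state, for all $d,R,K$ and $H\ge2$, the minimax regret is

$$\tilde\Theta\Big(H\min\big\{K,\ d\sqrt K+d^2\,\Psi_d(R)\big\}\Big),\qquad \Psi_d(R)=\frac{e^R}{\mathbb E\,e^{Ru_1}},$$

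where $u$ is uniform on the unit sphere. The factor $\Psi_d(R)$ is of order $e^R$ when $R\le\sqrt d$, but only of order $R^{(d-1)/2}$ in fixed dimension. For arbitrary initial states, we give an optimistic algorithm based on convex programming. Its regret is horizon-free and variance-dependent, and in fixed dimension its additive term grows like $R^{(d+1)/2}$. We show that this exponent is also optimal.

## 1 Introduction

Function approximation lets reinforcement learning (RL) handle state spaces that are too large to explore one state at a time. For transition probabilities the MNL model is a convenient choice, since every parameter gives a valid distribution. Hwang and Oh (2023) gave the first regret bound for this model, $\tilde O(\kappa^{-1}dH^2\sqrt K)$.

The factor $\kappa^{-1}$ is the main weakness of that bound. It is at least the square of the number of reachable states, and it can be exponential in the norm of the parameter. Subsequent analyses make it additive, but they still become vacuous when some transitions are very unlikely. They leave open how much of this cost is intrinsic. This leads to the question:

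*What is the minimax regret of the MNL transition model, including the full price of its non-linearity?*

We answer it up to logarithmic factors. Our contributions are as follows.

- We introduce the *soft star number* $\Gamma$ of a parameter set and a set of feature differences. It never exceeds $\kappa^{-1}$. For Euclidean balls it equals $\Psi_d(R)$ within a factor of two (Proposition 1).
- For a fixed initial state, we prove regret $\tilde O(dH\sqrt K+d^2H\Gamma)$ (Theorem 1). The bound needs no assumption on $\kappa$ and does not depend on the number of reachable states. If returns lie in $[0,1]$, then $H$ enters only logarithmically.
- We prove a matching lower bound for every dimension, every $R\ge1$ and every number of episodes (Theorem 2). For general parameter and feature sets, we show that a cost of order $\min\{K,\Gamma\}$ is unavoidable.
- For arbitrary initial states, we give a value iteration algorithm with a variance-dependent bound (Theorem 3). In fixed dimension its additive term is larger by a factor $R$, and this factor is necessary (Proposition 2).

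### 1.1 Related Work

Cho et al. (2024) and Li et al. (2024) improved the bound of Hwang and Oh to $\tilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$, building on techniques for logistic bandits (Faury et al., 2020; Abeille et al., 2021). Boudart et al. (2026) obtained a leading term $\tilde O(RdH^2\bar\sigma\sqrt K)$, where $\bar\sigma\le1/2$ is a normalized standard deviation of the optimal value. Their method has an exploration phase whose length scales with $\kappa^{-8}d^6$, and it solves non-concave maximizations. Park et al. (2024) proved a lower bound $\Omega(dH^{3/2}\sqrt K)$.

These four papers on MNL transitions allow a different core at each step. We follow Hwang and Oh in using a single core, so the lower bound of Park et al. does not apply. Remark 1 covers step-dependent cores.

Wang et al. (2024) proved horizon-free, variance-dependent bounds for optimistic maximum likelihood, with an eluder dimension in the leading term. Bakhtiari et al. (2026) showed that eluder dimensions of logistic models can be exponentially large, and used localization to make the curvature cost additive. For logistic bandits, Dong et al. (2019) showed through their fragility dimension that regret cannot be both polynomial in $d$ and independent of the parameter norm. Our $\Gamma$ is a smooth relative of that dimension and of the star number (Hanneke and Yang, 2015; Foster et al., 2021).

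We use several known ideas:

- Tempered exponential weights and max–min exploration come from Zhang (2006), Foster et al. (2021) and Chen et al. (2022).
- Park et al. (2024) plan over confidence polytopes, though not polytopes defined by odds.
- Weighting a Gram matrix by uncertainty appears in Zhou and Gu (2022).
- Pushing points along normal directions to a larger sphere is a device from convex approximation (Dudley, 1974; Bronshtein and Ivanov, 1975).
- Proposition 2 uses an apple-tasting argument (Helmbold et al., 2000).

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(R)$ is the centered ball of radius $R$ in $\mathbb R^d$. We write $a\wedge b$ and $a\vee b$ for minimum and maximum. For distributions on a finite set, $D(P,P')=1-\sum\sqrt{PP'}$ is the squared Hellinger distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a failure probability $\delta\in(0,1)$ we put $\iota=\log(3RKH/\delta)$. The notations $\tilde O$ and $\tilde\Theta$ hide only powers of $\iota$ in our results.

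### 2.2 Problem Formulation

The MDP has a countable state space, a finite action set, horizon $H$, and known rewards $r(s,a)\in[0,1]$. Each pair $(s,a)$ has a known finite set $\mathcal S_{s,a}$ of reachable states. We write $\mathcal U=\sup_{s,a}|\mathcal S_{s,a}|$. The total reward of every feasible trajectory lies in $[0,V_{\max}]$, and $V_{\max}=H$ is always valid.

In episode $k$ the agent observes $s_{k,1}$, follows a policy $\pi_k$, and sees the trajectory $\tau_k$. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).$$

**Assumption 1 (MNL transitions).** For a known feature map $\varphi$, the transition kernel is $P_{\theta^*}$, where

$$P_\theta(y\mid s,a)=\frac{\exp(\varphi(s,a,y)^\top\theta)}{\sum_{y'\in\mathcal S_{s,a}}\exp(\varphi(s,a,y')^\top\theta)},\qquad y\in\mathcal S_{s,a}.$$

We call the vectors $\varphi(s,a,y)-\varphi(s,a,y')$, for $y,y'\in\mathcal S_{s,a}$, the *contrasts*.

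**Assumption 2 (Boundedness).** All contrasts lie in a symmetric set $\mathcal X$ with $0\in\mathcal X\subseteq\mathbb B(1)$. The core $\theta^*$ lies in a known compact set $\Theta\subseteq\mathbb B(R)$, where $R\ge1$.

Hwang and Oh assume $\|\varphi\|\le L_\varphi$ and $\|\theta^*\|\le L_\theta$. After rescaling, this gives Assumption 2 with $\|\varphi\|\le1/2$ and $R=1\vee2L_\varphi L_\theta$.

### 2.3 Worst-Case Curvature vs. Soft Star Number

Earlier bounds involve

$$\kappa=\inf_{\theta\in\Theta}\ \inf_{s,a}\ \min_{y,y'\in\mathcal S_{s,a}}P_\theta(y\mid s,a)P_\theta(y'\mid s,a).$$

Hwang and Oh take the first infimum over $\mathbb R^d$, which only makes $\kappa$ smaller. We use a different quantity.

**Definition 1 (Soft star number).** Let

$$\Gamma=\Gamma(\Theta,\mathcal X)=\sup_\nu\Big(\mathbb E\,e^{x^\top(\theta'-\theta)}\Big)^{-1}.$$

The supremum is over finitely supported distributions $\nu$ on $\Theta\times\mathcal X$, and $(\theta,x)$ and $(\theta',x')$ are independent draws from $\nu$.

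A pair $(\theta,x)$ describes a binary test that has even odds under $\theta$ and odds $e^{x^\top(\theta'-\theta)}$ under $\theta'$. So $\Gamma\ge1$ measures how many parameters can each have a test that the others rarely pass.

**Proposition 1.**

1. $\Psi_d(R)\le\Gamma(\mathbb B(R),\mathbb B(1))\le2\Psi_d(R)$. In particular, $\Gamma\le2\Psi_d(R)$ under Assumption 2.
2. If $\mathcal X$ is exactly the set of contrasts, then $\Gamma\le\kappa^{-1}$. If $\mathcal X$ lies on $N$ rays from the origin, then $\Gamma\le2N$.
3. $\Psi_d$ is increasing, and $e^{R-R^2/(2d)}\le\Psi_d(R)\le e^R$. For $R\ge d\ge2$,
$$\Psi_d(R)\le2\Big(\frac{4eR}{d-1}\Big)^{(d-1)/2}.$$
For fixed $d$, the ratio $\Psi_d(R)/R^{(d-1)/2}$ has a positive finite limit as $R\to\infty$.

By comparison, $\kappa^{-1}\ge\mathcal U^2$, and $\kappa^{-1}$ can exceed $e^{2R}$ even when $d=1$ and $\mathcal U=2$.

## 3 Algorithms and Main Results

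### 3.1 The Elim-MNL and Odds-UCRL Algorithms

**Estimation of the transition core.** Let

$$\ell_k(\theta)=-\sum_{j<k}\sum_{h\le H}\log P_\theta(s_{j,h+1}\mid s_{j,h},a_{j,h}).$$

Each summand is convex and $1$-Lipschitz, because its gradient is an average of contrasts. Fix a $1/(KH)$-net $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le(3RKH)^d$, and set $\gamma=\log(e|\mathcal N|/\delta)\le2d\iota$.

**Elimination for a fixed initial state.** Let $\mathbb P^\pi_\theta$ and $V^\pi_\theta$ be the trajectory law and the value of $\pi$ under $P_\theta$. Let $\mu_k(\theta)\propto e^{-\ell_k(\theta)/2}$ on $\mathcal N$. For a distribution $p$ over policies, define

$$D_k(p,\theta)=\mathbb E_{\pi\sim p}\,\mathbb E_{\bar\theta\sim\mu_k}D(\mathbb P^\pi_{\bar\theta},\mathbb P^\pi_\theta).$$

Only finitely many states can be reached within $H$ steps. Hence the set $\Pi_0$ of deterministic step-dependent policies on those states is finite.

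> **Algorithm 1 (Elim-MNL).** For phases $l=0,1,\dots$, put $\epsilon_l=2^{-l}V_{\max}$ and do the following. Stop after $K$ episodes in total.
>
> 1. In each episode $k$ of the phase, let $\mathrm{med}_k(\pi)$ be a median of $V^\pi_{\bar\theta}$ under $\bar\theta\sim\mu_k$. Define
> $$\mathcal B_k=\Big\{\theta\in\Theta:\max_{\pi\in\Pi_l}|V^\pi_\theta-\mathrm{med}_k(\pi)|\ge\epsilon_l\Big\}.$$
> 2. Let $p_k$ maximize $\inf_{\theta\in\mathcal B_k}D_k(p,\theta)$ over distributions $p$ on $\Pi_l$, and let $v_k$ be the maximum. An empty infimum is read as $1$. Play $\pi_k\sim p_k$.
> 3. End the phase once its weights $v_k$ sum to more than $2\gamma$. Let $\hat V(\pi)$ be a $v_k$-weighted median of the values $\mathrm{med}_k(\pi)$ in this phase. Set
> $$\Pi_{l+1}=\Big\{\pi\in\Pi_l:\hat V(\pi)\ge\max_{\pi'\in\Pi_l}\hat V(\pi')-2\epsilon_l\Big\}.$$

**Optimism for arbitrary initial states.** Here we take $\Theta$ convex, for example $\Theta=\mathbb B(R)$.

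> **Algorithm 2 (Odds-UCRL).** In episode $k$:
>
> 1. Form $\mathcal C_k=\{\theta\in\Theta:\ell_j(\theta)\le\min_\Theta\ell_j+2\gamma\text{ for all }j\le k\}$. If it is empty, play any policy.
> 2. Let $\mathcal P_k(s,a)$ consist of the distributions $p$ on $\mathcal S_{s,a}$ such that, for all $y,y'$,
> $$p(y)\le p(y')\exp\Big(\max_{\theta\in\mathcal C_k}\big(\varphi(s,a,y)-\varphi(s,a,y')\big)^\top\theta\Big).$$
> 3. Starting from $\hat V_{k,H+1}=0$, compute
> $$\hat Q_{k,h}(s,a)=r(s,a)+\max_{p\in\mathcal P_k(s,a)}\sum_yp(y)\hat V_{k,h+1}(y),\qquad\hat V_{k,h}(s)=\max_a\hat Q_{k,h}(s,a).$$
> 4. Act greedily with respect to $\hat Q_{k,h}$.

Each backup needs at most $\mathcal U^2$ convex programs in $d$ variables and one linear program in at most $\mathcal U$ variables. Neither algorithm takes $\kappa$ or $\Gamma$ as input.

### 3.2 Regret Bounds

**Theorem 1 (Regret of Elim-MNL).** Let Assumptions 1 and 2 hold, and let the initial state be fixed. With probability at least $1-\delta$, Algorithm 1 satisfies

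$$\mathrm{Regret}(K)\le CV_{\max}\big(d\sqrt{K\iota}+d^2\,\Gamma\,\iota^2\big).$$

Call the known part of the MDP (states, actions, reachable sets, features and rewards) its *structure*. For a given structure, take the infimum over algorithms of the worst expected regret over $\theta^*\in\mathbb B(R)$. Let $\mathfrak R(d,R,H,K)$ be the supremum of this quantity over structures with $\|\varphi\|\le1/2$ and a fixed initial state.

**Theorem 2 (Minimax regret).** Let $d,K\ge1$, $R\ge1$, $H\ge2$, and put $\iota_0=\log(3RKH)$. Then

$$cH\min\Big\{K,\ d\sqrt K+\frac{d^2\Psi_d(R)}{\log^4(eK)}\Big\}\le\mathfrak R(d,R,H,K)\le CH\min\Big\{K,\ d\sqrt{K\iota_0}+d^2\Psi_d(R)\,\iota_0^2\Big\}.$$

Moreover, let $(\Theta,\mathcal X)$ be as in Assumption 2 with $\Gamma\ge64$. There is a structure with contrasts in $\mathcal X$ on which every algorithm has expected regret at least $cH\min\{K,\Gamma\}$ for some $\theta^*\in\Theta$.

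**Discussion of Theorems 1 and 2.** The leading term $dH\sqrt K$ improves on Hwang and Oh by a factor $H/\kappa$. It improves by a factor $H$ on the bounds of Cho et al. and Li et al. applied to this model. Their additive term $d^2H^2/\kappa$ becomes $d^2H\Gamma$, with $\Gamma\le\kappa^{-1}$.

The dependence on $R$ is exponential only while $R$ is at most of order $d$. Beyond that, the gain over $\kappa^{-1}$ can itself be exponential. For instance, when $d=3$ the minimax regret is $\tilde\Theta(H\min\{K,\sqrt K+R\})$. With tabular features there are at most $d\,\mathcal U$ contrast directions, so Theorem 1 depends on $R$ only logarithmically.

**Theorem 3 (Regret of Odds-UCRL).** Let Assumptions 1 and 2 hold with $\Theta$ convex. The initial states may be chosen adaptively. Let $\sigma_k^2\le V_{\max}^2/4$ be the variance of the return of $\pi_k$ from $s_{k,1}$. With probability at least $1-2\delta$, Algorithm 2 satisfies

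$$\mathrm{Regret}(K)\le Cd\,\iota\sqrt{\sum_{k=1}^K\sigma_k^2}+CV_{\max}d^2\iota^2\,\Gamma^+,\qquad\Gamma^+=\min\big\{\kappa^{-1},\ Re^R,\ R\,\Psi_d(4R)\big\}.$$

**Proposition 2 (Cost of changing initial states).** Fix $d\ge2$. For all sufficiently large $R$ and all $H\ge2$, there exist $K\le R^{(d+3)/2}$, a structure with $\|\varphi\|\le1/2$, and a deterministic sequence of initial states with the following property. Every algorithm has expected regret at least $c_dH(R/\log R)^{(d+1)/2}$ for some $\theta^*\in\mathbb B(R)$, where $c_d>0$ depends only on $d$.

**Discussion of Theorem 3.** This theorem covers the whole setting of Hwang and Oh and allows $\kappa=0$. For $R\le\sqrt d$, it matches the lower bound of Theorem 2 up to logarithms. In fixed dimension its additive term is $\tilde O(HR^{(d+1)/2})$. In Proposition 2 the leading term is only $\tilde O(HR^{(d+3)/4})$, so the exponent $(d+1)/2$ cannot be lowered. It also follows that Theorem 1 cannot hold for arbitrary initial states.

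**Remark 1 (Step-dependent cores).** If step $h$ has its own core $\theta_h^*$, keep one confidence set per step, with failure probability $\delta/H$. Lemmas 3(b) and 5 below apply to the transitions of each step separately. Subadditivity of $z\mapsto1\wedge z$ then multiplies both bounds of Lemma 5 by $H$. The regret becomes

$$\tilde O\Big(d\sqrt{H\textstyle\sum_k\sigma_k^2}+V_{\max}Hd^2\Gamma^+\Big).$$

The leading term is at most $\tilde O(dH^{3/2}\sqrt K)$, which matches Park et al. (2024).

### 3.3 Proof Sketch and Key Lemmas

We compare two models through their odds against the observed next state. Fix a policy and an initial state. Let $P,\tilde P$ be possibly step-dependent kernels that are positive exactly on the reachable sets. Along a trajectory $\tau$, let $p_h,\tilde p_h$ be their next-state laws at $(s_h,a_h)$. Define

$$z_h(y)=\log\frac{\tilde p_h(y)\,p_h(s_{h+1})}{p_h(y)\,\tilde p_h(s_{h+1})},\qquad\Lambda=\prod_h\frac{\tilde p_h(s_{h+1})}{p_h(s_{h+1})}.$$

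Let $\mathsf L$, $\mathsf T$ and $\mathsf F$ (local, tail and full) be the sums $\sum_h\sum_yp_h(y)f(z_h(y))$ for

$$f_{\mathsf L}(z)=1\wedge z^2,\qquad f_{\mathsf T}(z)=e^z\mathbf 1\{z>1\},\qquad f_{\mathsf F}(z)=(e^{z/2}-1)^2.$$

We have $|e^{z/2}-1|\ge(1\wedge|z|)/3$ for all $z$, and $1+e^z\le9(e^{z/2}-1)^2$ for $z\ge1$. Therefore

$$\mathsf L+\mathsf T\le9\,\mathsf F.\tag{1}$$

Suppose $P=P_{\bar\theta}$ and $\tilde P=P_{\bar\theta+\Delta}$. Then $\mathsf L$ equals $\mathsf L(m,\Delta):=\int f_{\mathsf L}(x^\top\Delta)\,m(dx)$, and likewise for $\mathsf T$ and $\mathsf F$. Here $m$ is the measure

$$m^{\bar\theta}_\tau=\sum_h\sum_yP_{\bar\theta}(y\mid s_h,a_h)\,\delta_{\varphi(s_h,a_h,y)-\varphi(s_h,a_h,s_{h+1})},$$

which is supported in $\mathcal X$ and has mass $H$. We abbreviate $m_k=m^{\theta^*}_{\tau_k}$.

In the first two lemmas, expectations are under $P$. The first shows that the tail part never appears under a square root, which keeps $\Gamma$ out of the leading term.

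**Lemma 1 (Value difference).** Let $V,\tilde V$ be the values under $P,\tilde P$, and let $\sigma^2$ be the variance of the return under $P$. Then

$$|\tilde V-V|\le\sigma\sqrt{2\,\mathbb E[1\wedge\mathsf L]}+3V_{\max}\big(\mathbb E[1\wedge\mathsf L]+\mathbb E[1\wedge\mathsf T]\big).$$

The second shows that the data control both parts.

**Lemma 2 (Information).** Let $\mathbb P,\tilde{\mathbb P}$ be the two trajectory laws. Then

$$\mathbb E\big[\sqrt\Lambda\,e^{(1\wedge\mathsf F)/80}\big]\le1,\qquad\mathbb E[1\wedge\mathsf F]\le168\,D(\mathbb P,\tilde{\mathbb P}).$$

**Lemma 3 (Concentration).** Each of the following holds with probability at least $1-\delta$.

(a) For Algorithm 1, $\sum_{k\le K}D_k(p_k,\theta^*)\le\gamma$.

(b) For Algorithm 2 and all $k\le K$, we have $\theta^*\in\mathcal C_k$, and every $\theta\in\mathcal C_k$ satisfies
$$\sum_{j<k}1\wedge\mathsf F(m_j,\theta-\theta^*)\le\beta:=1000\gamma.$$

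The next lemma bounds the length of each phase of Algorithm 1.

**Lemma 4 (Exploration).** In phase $l$, with $\epsilon=2^{-l}$, every episode has $v_k\ge c\,(d/\epsilon^2+d\Gamma/\epsilon)^{-1}$.

For Algorithm 2, define the widths $w_k(x)=\max_{\theta\in\mathcal C_k}x^\top(\theta-\theta^*)$ and $\omega_k(x)=w_k(x)\vee w_k(-x)$. Put

$$\mathsf L_k=\int f_{\mathsf L}(\omega_k)\,dm_k,\qquad\mathsf T_k=\int f_{\mathsf T}(w_k)\,dm_k.$$

**Lemma 5 (Sums of widths).** On the event of Lemma 3(b),

$$\sum_{k\le K}1\wedge\mathsf L_k\le Cd^2\iota^2,\qquad\sum_{k\le K}1\wedge\mathsf T_k\le Cd^2\iota^2\,\Gamma^+.$$

Theorem 1 follows from Lemmas 3(a) and 4 by summing over phases. Theorem 3 follows from optimism and Lemmas 1 and 5. The appendices contain all proofs.

## 4 Conclusion

For a fixed initial state, we determined the minimax regret of the MNL transition model up to logarithms, for every dimension, norm bound $R\ge1$, horizon and number of episodes. The cost of non-linearity is governed by the soft star number, which can be exponentially smaller than $\kappa^{-1}$. For arbitrary initial states, optimistic planning over odds constraints attains the same leading term. Its additive term has the optimal power of $R$ in every fixed dimension $d\ge2$.

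## Appendix A. Proof of Proposition 1

For independent draws $(\theta,x)$ and $(\theta',x')$, put $a=x^\top(\theta-\theta')$ and $a'=x'^\top(\theta'-\theta)$. By symmetry,

$$2\,\mathbb Ee^{-a}\ge\mathbb Ee^{-(a\wedge a')}.\tag{2}$$

**Part 1.** For the lower bound, take $(\theta,x)=(Ru,u)$ and approximate the uniform law of $u$ by finitely supported laws.

For the upper bound, attach to each pair with $x\ne0$ the unit vector $u$ such that $2Ru=\theta+tx$ with $t>0$. Since $\|\theta\|\le R$ and $\|x\|\le1$, we have $t\ge R$. If $x=0$, attach a fixed unit vector. When $a,a'>0$, the inequality $\|v+w\|^2\ge4v^\top w$ gives

$$8R^2(1-u^\top u')=\|(\theta-\theta')+(tx-t'x')\|^2\ge4(ta+t'a')\ge8R(a\wedge a').$$

Thus $a\wedge a'\le R(1-u^\top u')$. This also holds trivially when $a\wedge a'\le0$.

The kernel $e^{R(u^\top u'-1)}$ is positive semidefinite, by its power series. Its integral in one argument against the uniform law $\upsilon$ is the constant $1/\Psi_d(R)$. Let $\mathcal E$ be its quadratic form on signed measures. Every probability law $\xi$ on the sphere then satisfies

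$$\mathcal E(\xi)=\mathcal E(\xi-\upsilon)+1/\Psi_d(R)\ge1/\Psi_d(R).$$

Together with (2), this proves the upper bound.

**Part 2.** If $x$ is the contrast of $y$ and $y'$ at some $(s,a)$, then

$$e^{x^\top(\theta'-\theta)}=\frac{P_{\theta'}(y)P_\theta(y')}{P_{\theta'}(y')P_\theta(y)}\ge\kappa,\tag{3}$$

because each probability lies in $[\sqrt\kappa,1]$. For the second claim, $x$ and $x'$ lie on a common closed ray with probability at least $1/N$. In that case $a\wedge a'\le0$, and (2) applies.

**Part 3.** Monotonicity holds because $u_1\le1$. The variable $u_1$ is symmetric, and its even moments are at most those of $N(0,1/d)$. Hence $1\le\mathbb Ee^{Ru_1}\le e^{R^2/(2d)}$.

For $d\ge2$, the variable $X=(1-u_1)/2$ has the law $\mathrm{Beta}(n,n)$ with $n=(d-1)/2$, and $1/\Psi_d(R)=\mathbb Ee^{-2RX}$. For $\lambda\le1$, substitute $X=\lambda Y/(1-Y+\lambda Y)$. This multiplies the beta density by $\lambda^n(1-Y+\lambda Y)^{-2n}\ge\lambda^n$. Since $Y\le1/2$ implies $X\le\lambda$, we get

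$$\mathbb Ee^{-2RX}\ge\tfrac12\lambda^ne^{-2R\lambda}.$$

Taking $\lambda=n/(2R)$ gives the stated bound. The limit follows from Laplace's method, since the density of $X$ is asymptotic to a multiple of $X^{n-1}$ at zero. Finally, $\Psi_1(R)=e^R/\cosh R\to2$. ∎

## Appendix B. Proofs of Theorems 1 and 3

By rescaling the rewards, we take $V_{\max}=1$.

### B.1 Proof of Lemma 1

Let $[z]$ denote $z$ clipped to $[-1,1]$. Checking the ranges $z<-1$, $|z|\le1$ and $z>1$ gives

$$e^z-1\le[z]+f_{\mathsf L}(z)+f_{\mathsf T}(z).$$

Also $\sum_yp_h(y)e^{z_h(y)}=p_h(s_{h+1})/\tilde p_h(s_{h+1})$. Using $\log t\le t-1$ twice,

$$\Lambda-1\ge\log\Lambda\ge-\sum_h\sum_yp_h(y)\big(e^{z_h(y)}-1\big)\ge\sum_h\xi_h-\mathsf L-\mathsf T,\tag{4}$$

where $\xi_h=-\sum_yp_h(y)[z_h(y)]$. Exchanging $y$ and $s_{h+1}$ changes the sign of $z_h(y)$, so the $\xi_h$ are martingale differences. Moreover, $\xi_h^2\le q_h:=\sum_yp_h(y)f_{\mathsf L}(z_h(y))\le1$.

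Let $A=\sum_h\xi_h\mathbf 1\{q_1+\dots+q_{h-1}<1\}$. Then $\mathbb EA=0$ and $\mathbb EA^2\le\mathbb E[2\wedge\mathsf L]\le2\,\mathbb E[1\wedge\mathsf L]$.

Put $B=\Lambda-1-A$, so that $\mathbb EB=0$. If $\mathsf L+\mathsf T<1$, then (4) gives $B\ge-\mathsf L-\mathsf T$. Otherwise $B\ge-1-|A|\ge-\frac32-\frac12A^2$. The negative part of $B$ therefore satisfies

$$\mathbb EB_-\le\tfrac32\,\mathbb E[1\wedge(\mathsf L+\mathsf T)]+\mathbb E[1\wedge\mathsf L].$$

Let $G\in[0,1]$ be the return. Then $\tilde V-V=\mathbb E[AG]+\mathbb E[BG]$. The first term has absolute value at most $\sigma\sqrt{\mathbb EA^2}$. The second has absolute value at most $\mathbb EB_+=\mathbb EB_-$. ∎

### B.2 Proof of Lemma 2

Condition on the history up to $(s_h,a_h)$. Let $Y,Y'$ be independent with law $p_h$, where $Y'$ represents $s_{h+1}$. Put $\rho=\sqrt{\tilde p_h/p_h}$ and $D_h=1-\mathbb E\rho(Y)$, so that $\mathbb E(\rho(Y)-1)^2=2D_h$.

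The contribution of step $h$ to $\mathsf F$, clipped at one, is

$$f_h=1\wedge\mathbb E_Y\big(\rho(Y)/\rho(Y')-1\big)^2.$$

Splitting according to whether $\rho(Y')<1/2$,

$$\mathbb Ef_h\le\Pr(\rho(Y')<\tfrac12)+4\,\mathbb E(\rho(Y)-\rho(Y'))^2\le8D_h+16D_h.$$

Since $\rho f_h\le\frac32f_h+\frac12(\rho-1)^2$, we get $\mathbb E[\rho(Y')f_h]\le37D_h$. Using $e^{f_h/80}\le1+f_h/40$,

$$\mathbb E\big[\rho(Y')e^{f_h/80}\big]\le1-D_h+\tfrac{37}{40}D_h\le1.$$

Iterating over $h$ and using $\sum_hf_h\ge1\wedge\mathsf F$ proves the first claim.

Write $D=D(\mathbb P,\tilde{\mathbb P})=1-\mathbb E\sqrt\Lambda$. The first claim gives $\mathbb E[\sqrt\Lambda(1\wedge\mathsf F)]\le80D$. Also $\Pr(\sqrt\Lambda<1/2)\le4\,\mathbb E(\sqrt\Lambda-1)^2=8D$. Hence $\mathbb E[1\wedge\mathsf F]\le160D+8D$. ∎

### B.3 Proof of Lemma 3

**(a)** Let $Z_k=|\mathcal N|^{-1}\sum_{\theta\in\mathcal N}e^{(\ell_k(\theta^*)-\ell_k(\theta))/2}$. Given the first $k-1$ episodes, $Z_{k+1}/Z_k$ has mean $1-D_k(p_k,\theta^*)$. Therefore

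$$\mathbb E\Big[Z_{K+1}\exp\Big(\sum_{k\le K}D_k(p_k,\theta^*)\Big)\Big]\le1.$$

The net point nearest to $\theta^*$ gives $Z_{K+1}\ge e^{-1/2}/|\mathcal N|$. Markov's inequality proves the claim.

**(b)** Apply Lemma 2, Ville's inequality and a union bound. With probability at least $1-\delta$, for all $k$ and all $\theta'\in\mathcal N$,

$$\tfrac12\big(\ell_k(\theta^*)-\ell_k(\theta')\big)+\tfrac1{80}\sum_{j<k}1\wedge\mathsf F(m_j,\theta'-\theta^*)\le\gamma-1.\tag{5}$$

Given $\theta\in\Theta$, let $\theta'$ be a nearest net point, so that $|\ell_k(\theta)-\ell_k(\theta')|\le1$. Then (5) gives $\ell_k(\theta^*)\le\ell_k(\theta)+2\gamma$. Thus $\theta^*\in\mathcal C_k$ for all $k$.

If $\theta\in\mathcal C_k$, then $\ell_k(\theta')-\ell_k(\theta^*)\le2\gamma+1$, so the sum in (5) is at most $160\gamma$. For $|z-z'|\le\eta\le1$, the identity

$$e^{z/2}-1=e^{(z-z')/2}(e^{z'/2}-1)+(e^{(z-z')/2}-1)$$

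gives $f_{\mathsf F}(z)\le6f_{\mathsf F}(z')+2\eta^2$. With $\eta=1/(KH)$, the corresponding sum at $\theta$ is at most $960\gamma+2\le\beta$. ∎

### B.4 Proof of Lemma 4

We begin with a deterministic statement.

**Lemma 6 (Isolated families).** Let $\bar\theta,\theta_1,\dots,\theta_n\in\Theta$ and $\Delta_i=\theta_i-\bar\theta$. Let $m^1,\dots,m^n$ be finitely supported nonnegative measures on $\mathcal X$. Suppose that $\sum_{j\ne i}\mathsf F(m^j,\Delta_i)\le1$ for every $i$. Then

$$\sum_i1\wedge\mathsf L(m^i,\Delta_i)\le10d,\qquad\sum_i1\wedge\mathsf T(m^i,\Delta_i)\le40d\,\Gamma.$$

*Proof.* Decreasing the measures preserves the hypothesis.

For the first bound, divide each $m^i$ by $1\vee\mathsf L(m^i,\Delta_i)$ and put $m=\sum_im^i$. By (1), $\mathsf L(m,\Delta_i)\le10$ for all $i$. Define

$$\omega(x)=\max_i|x^\top\Delta_i|,\qquad M=\int\frac{xx^\top}{1\vee\omega(x)^2}\,m(dx).$$

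Then $\Delta_i^\top M\Delta_i\le\mathsf L(m,\Delta_i)\le10$. Each $x$ in the support of $m$ lies in the range of $M$. By Cauchy–Schwarz, $\omega(x)^2\le10\,x^\top M^\dagger x$, where $M^\dagger$ is the pseudoinverse. Hence

$$\sum_i\mathsf L(m^i,\Delta_i)\le\int\frac{\omega^2}{1\vee\omega^2}\,dm\le10\operatorname{tr}(M^\dagger M)\le10d.$$

For the second bound, return to the original measures. Restrict $m^i$ to $\{x:x^\top\Delta_i>1\}$, divide it by $1\vee\mathsf T(m^i,\Delta_i)$, and again put $m=\sum_im^i$. The quantity to be bounded is now $S=\sum_i\int e^{x^\top\Delta_i}m^i(dx)$. We may assume $S>0$.

The mass of $m^i$ equals $\mathsf L(m^i,\Delta_i)$ and is at most one. By the first bound, $m$ has mass at most $10d$. So for every $i$,

$$\int e^{x^\top\Delta_i}\,m(dx)\le10ed+\mathsf T(m,\Delta_i)\le10ed+10\le40d.$$

Let $\nu$ be the law of $(\theta_i,x)$ when $(i,x)$ has probability $e^{x^\top\Delta_i}m^i(\{x\})/S$. For two independent draws from $\nu$, the exponential weights cancel:

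$$\frac1\Gamma\le\mathbb Ee^{x^\top(\theta'-\theta)}=\frac1S\,\mathbb E_{\theta'}\int e^{x^\top(\theta'-\bar\theta)}\,m(dx)\le\frac{40d}S.\qquad∎$$

*Proof of Lemma 4.* We may assume $\mathcal B_k\ne\emptyset$. Since $\Pi_l$ is finite, the minimax theorem gives

$$v_k=\inf_\nu\max_p\mathbb E_{\theta\sim\nu}D_k(p,\theta),$$

where $\nu$ ranges over finitely supported laws on $\mathcal B_k$. Fix such a $\nu$. Let $\pi_\theta\in\Pi_l$ witness that $\theta\in\mathcal B_k$, and let $p$ be the law of $\pi_\theta$ under $\nu$. Define

$$\mathrm{err}(\theta,\bar\theta)=\big|V_\theta^{\pi_\theta}-V_{\bar\theta}^{\pi_\theta}\big|,\qquad I(\theta,\bar\theta)=\mathbb E_{\pi\sim p}\,\mathbb E_{\tau\sim\mathbb P^\pi_{\bar\theta}}\big[1\wedge\mathsf F(m^{\bar\theta}_\tau,\theta-\bar\theta)\big].$$

Fix $\bar\theta$ and an integer $n\ge1$. Draw $n$ independent pairs $(\theta_i,\tau_i)$, with $\theta_i\sim\nu$ and $\tau_i\sim\mathbb P_{\bar\theta}^{\pi_{\theta_i}}$. Put $m^i=m_{\tau_i}^{\bar\theta}$ and $\Delta_i=\theta_i-\bar\theta$. Call $i$ *isolated* if $\sum_{j\ne i}\mathsf F(m^j,\Delta_i)\le1$.

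If $i$ is not isolated, then $\sum_{j\ne i}1\wedge\mathsf F(m^j,\Delta_i)\ge1$. Given $(\theta_i,\tau_i)$, this has probability at most $nI(\theta_i,\bar\theta)$. Thus on the event $E_i=\{I(\theta_i,\bar\theta)\le1/(2n)\}$, the index $i$ is isolated with conditional probability at least $1/2$.

Apply Lemma 6 to the isolated indices and take expectations. This yields

$$\mathbb E\big[(1\wedge\mathsf L(m^1,\Delta_1))\mathbf 1_{E_1}\big]\le\frac{20d}n,\qquad\mathbb E\big[(1\wedge\mathsf T(m^1,\Delta_1))\mathbf 1_{E_1}\big]\le\frac{80d\Gamma}n.$$

Lemma 1 with $\sigma\le1/2$, followed by Jensen's inequality, gives

$$\mathbb E_{\theta\sim\nu}\big[\mathrm{err}\cdot\mathbf 1\{I\le1/(2n)\}\big]\le\sqrt{10d/n}+300d\Gamma/n.$$

Choose $n=\lceil C(d/\epsilon^2+d\Gamma/\epsilon)\rceil$ so that the right side is at most $\epsilon/4$.

Now draw $(\theta,\bar\theta)\sim\nu\otimes\mu_k$. By Markov's inequality, $\Pr(\mathrm{err}\ge\epsilon,\ I\le1/(2n))\le1/4$. By the definitions of $\mathcal B_k$ and of a median, $\Pr(\mathrm{err}\ge\epsilon)\ge1/2$. Hence $\Pr(I>1/(2n))\ge1/4$, and $\mathbb EI\ge1/(8n)$. Lemma 2 then gives $\mathbb E_\nu D_k(p,\theta)\ge1/(1344n)$. ∎

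### B.5 Proof of Theorem 1

Work on the event of Lemma 3(a). If $\theta^*\in\mathcal B_k$, then $v_k\le D_k(p_k,\theta^*)$. Such episodes have total weight at most $\gamma$, which is less than half the weight of a completed phase. Therefore $|\hat V(\pi)-V_{\theta^*}^\pi|<\epsilon_l$ for all $\pi\in\Pi_l$ at the end of phase $l$.

By induction, every $\Pi_l$ contains an optimal policy, and all its members have suboptimality at most $8\epsilon_l$. By Lemma 4, phase $l$ lasts at most $C\gamma(d/\epsilon_l^2+d\Gamma/\epsilon_l)$ episodes. Its regret is thus at most $C\gamma(d/\epsilon_l+d\Gamma)$.

Put $\epsilon=\sqrt{d\gamma/K}$. The phases with $\epsilon_l\le\epsilon$ contribute at most $8\epsilon K$ in total. There are at most $1+\log_2K$ other phases, and they contribute at most $C\gamma(d/\epsilon+d\Gamma\log(eK))$. The theorem follows from $\gamma\le2d\iota$. ∎

### B.6 Proof of Lemma 5

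**Local part.** Define

$$M_k=\frac1{1\vee\mathsf L_k}\int\frac{xx^\top}{1\vee\omega_k(x)^2}\,m_k(dx),\qquad A_k=\frac{I_d}{4R^2}+\sum_{j\le k}M_j.$$

Let $\theta\in\mathcal C_k$ and $\Delta=\theta-\theta^*$. The confidence sets are nested, so $|x^\top\Delta|\le\omega_j(x)$ for $j\le k$. With (1), this gives $\Delta^\top M_j\Delta\le1\wedge9\mathsf F(m_j,\Delta)$. By Lemma 3(b), $\Delta^\top A_k\Delta\le9\beta+2$.

It follows that $\omega_k(x)^2\le(9\beta+2)\,x^\top A_k^{-1}x$. By concavity of $\log\det$,

$$1\wedge\mathsf L_k\le(9\beta+2)\operatorname{tr}(A_k^{-1}M_k)\le(9\beta+2)\log\frac{\det A_k}{\det A_{k-1}}.$$

Since $\operatorname{tr}M_k\le H$, the sum over $k$ is at most $(9\beta+2)\,d\log(1+4R^2KH)\le Cd^2\iota^2$.

**Tail part.** By (3), $e^{w_k(x)}\le\kappa^{-1}$ for every contrast $x$. So $\mathsf T_k\le\mathsf L_k/\kappa$, which proves the bound with $\kappa^{-1}$.

For the other two bounds, define the nonnegative convex functions

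$$G_k(\theta)=\frac1{1\vee\mathsf T_k}\int_{\{w_k>1\}}e^{x^\top(\theta-\theta^*)}\,m_k(dx).$$

The rescaled measure in this formula has mass at most $1\wedge\mathsf L_k$. For $\theta\in\mathcal C_k$ and $j\le k$ we have $G_j(\theta)\le1$, and also $G_j(\theta)\le e(1\wedge\mathsf L_j)+9\mathsf F(m_j,\theta-\theta^*)$. The local bound and Lemma 3(b) give

$$\sum_{j\le k}G_j(\theta)\le W:=Cd^2\iota^2\qquad\text{for all }\theta\in\mathcal C_k.\tag{6}$$

For a continuous function $g$, let $\hat\theta_k$ minimize $g+W^{-1}\sum_{j\le k}G_j$ over $\Theta$, with minimum value $U_k$. Then $U_k-U_{k-1}\ge G_k(\hat\theta_k)/W$, and (6) gives $U_K\le g(\theta^*)+1$. Hence

$$\sum_{k\le K}G_k(\hat\theta_k)\le W\big(g(\theta^*)-\min_\Theta g+1\big).\tag{7}$$

Let $\theta_{k,x}\in\mathcal C_k$ attain $w_k(x)$. Then

$$G_k(\hat\theta_k)=\frac1{1\vee\mathsf T_k}\int_{\{w_k>1\}}e^{w_k(x)}\,e^{-x^\top(\theta_{k,x}-\hat\theta_k)}\,m_k(dx).\tag{8}$$

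We use two choices of $g$.

*First choice: $g(\theta)=\|\theta\|^2/(2R)$.* For $\theta\in\mathcal C_k$, first-order optimality, convexity of the $G_j$ and (6) give $\hat\theta_k^\top(\theta-\hat\theta_k)\ge-R$. Thus

$$\|\theta-\hat\theta_k\|^2=\|\theta\|^2-\|\hat\theta_k\|^2-2\hat\theta_k^\top(\theta-\hat\theta_k)\le(R+1)^2.$$

By (7) and (8), $\sum_k1\wedge\mathsf T_k\le e^{R+1}W(R/2+1)$.

*Second choice: $g(\theta)=\|2Ru-\theta\|$ for a unit vector $u$.* Fix $x$ with $w_k(x)>1$, and write $\theta=\theta_{k,x}$ and $\bar x=x/\|x\|$. By (6), $g(\hat\theta_k)\le g(\theta)+1$. Hence

$$\bar x^\top(\theta-\hat\theta_k)=\bar x^\top(2Ru-\hat\theta_k)-\bar x^\top(2Ru-\theta)\le1+\|2Ru-\theta\|-\bar x^\top(2Ru-\theta).$$

Choose $t\ge R$ and a unit vector $u'$ with $\theta+t\bar x=2Ru'$. Neither depends on $u$. With $v=2R(u-u')$, we have $2Ru-\theta=t\bar x+v$ and

$$\|t\bar x+v\|\le t+\bar x^\top v+\frac{\|v\|^2}{2t}.$$

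Since $\|x\|\le1$, it follows that

$$x^\top(\theta-\hat\theta_k)\le1+\frac{\|v\|^2}{2R}=1+4R(1-u^\top u').$$

Insert this in (8), sum using (7), and average over uniform $u$. The result is $\sum_k1\wedge\mathsf T_k\le eW(2R+1)\Psi_d(4R)$. ∎

### B.7 Proof of Theorem 3

Suppose $\theta^*\in\mathcal C_k$. The true kernel is then feasible in every backup, so backward induction gives $\hat V_{k,1}\ge V_1^*$. Also, $\hat V_{k,1}$ is the value of $\pi_k$ under the step-dependent kernel $\tilde P$ formed by the maximizers. The odds constraints make $\tilde P$ positive on each reachable set.

For $x=\varphi(s_h,a_h,y)-\varphi(s_h,a_h,s_{h+1})$, the same constraints give $-w_k(-x)\le z_h(y)\le w_k(x)$. Thus $\mathsf L\le\mathsf L_k$ and $\mathsf T\le\mathsf T_k$. Let $\mathbb E_k$ condition on the past and on $s_{k,1}$. Lemma 1 gives

$$(V_1^*-V_1^{\pi_k})(s_{k,1})\le\sigma_k\sqrt{2\,\mathbb E_k[1\wedge\mathsf L_k]}+3\,\mathbb E_k[1\wedge\mathsf L_k]+3\,\mathbb E_k[1\wedge\mathsf T_k].$$

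For adapted $X_k\in[0,1]$ we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. So with probability at least $1-\delta/2$,

$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\log(2/\delta).$$

Apply this to $1\wedge\mathsf L_k$ and to $1\wedge\mathsf T_k$, setting both to zero when $\theta^*\notin\mathcal C_k$. Lemmas 3(b) and 5 and the Cauchy–Schwarz inequality complete the proof. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 2

The upper bound in Theorem 2 follows from Theorem 1 with $\delta=1/(2K)$, Proposition 1, and the trivial bound $HK$.

All lower bounds use one construction. An action at the initial state is described by a vector $x$ and positive integers $n_+,n_-$. It can reach $n_+$ good states, each with feature $x/2$, and $n_-$ bad states, each with feature $-x/2$. These states are absorbing. The reward is $1$ in good states and $0$ elsewhere.

Write $\operatorname{sig}(z)=1/(1+e^{-z})$. The action *succeeds*, meaning that it reaches a good state, with probability

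$$\operatorname{sig}(x^\top\theta-b),\qquad b=\log(n_-/n_+).$$

The identity of the state within its group carries no information about $\theta$. The contrasts are $0$ and $\pm x$. The regret is $H-1\ge H/2$ times the regret of the resulting Bernoulli bandit, so it suffices to bound the latter.

### C.1 A Lower Bound of Order $\min\{K,\Gamma\}$

Assume $\Gamma\ge64$. Choose $\nu$ with $\mathbb Ee^{x^\top(\theta'-\theta)}\le2/\Gamma$. Retain the pairs $(\theta,x)$ in its support for which $\mathbb E_{\theta'}e^{x^\top(\theta'-\theta)}\le4/\Gamma$. They have total probability at least $1/2$.

For each retained pair, create an action with vector $x$ and an offset satisfying $e^{x^\top\theta-b}\in[1,2]$. Draw $\theta^*$ as the first coordinate of $\nu$ conditioned on the retained pairs. Some action then succeeds with probability at least $1/2$. Every fixed action has prior mean success probability at most $2\cdot2\cdot4/\Gamma$.

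Fix the learner's randomness and the uninformative state labels. Until the first success, its actions follow a sequence that does not depend on $\theta^*$. So a success occurs within $n=K\wedge\lfloor\Gamma/64\rfloor$ episodes with probability at most $16n/\Gamma\le1/4$. The expected regret is at least $n/2-n/4$.

This proves the last claim of Theorem 2. By Proposition 1, it also gives

$$\mathfrak R\ge cH\min\{K,\Psi_d(R)\}\qquad\text{if }\Psi_d(R)\ge64.\tag{9}$$

### C.2 Lower Bounds from a Gaussian Prior

Let the actions be a finite set of unit vectors $u$ with a common offset $b$. Draw $\theta$ from $N(0,\lambda^2I_d)$ conditioned on $\|\theta\|\le\varrho$, where $\varrho=\lambda\sqrt d\le R$.

We have $\Pr(\chi_d^2\le d)\ge1/2$ and $\mathbb E(d-\chi^2_d)_+\le\sqrt{2d}/2$. Therefore

$$\mathbb E(\varrho-\|\theta\|)\le\mathbb E(\varrho^2-\|\theta\|^2)/\varrho\le\sqrt2\,\lambda.\tag{10}$$

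In particular, $\mathbb E\|\theta\|\ge c_0\varrho$ for an absolute constant $c_0>0$. For $d\ge3$ this follows from (10). For $d\le2$ it holds because the law of $\theta/\varrho$ depends only on $d$.

Every posterior density is $e^{-\|\theta\|^2/(2\lambda^2)}$ times a log-concave function. For such a density, the Brascamp–Lieb inequality states that $\operatorname{Var}f\le\lambda^2\,\mathbb E\|\nabla f\|^2$ for smooth $f$. Let $\mathbb E_k$ be the posterior expectation before episode $k$, and let $\eta_k=\mathbb E_k\theta$. Applying the inequality to linear functions under exponential tilts gives

$$\mathbb E_ke^{w^\top(\theta-\eta_k)}\le e^{\lambda^2\|w\|^2/2}.\tag{11}$$

The sequence $\eta_k$ is a martingale starting at zero. Condition on the action $u$ of episode $k$, and write $p=\operatorname{sig}(u^\top\theta-b)$ and $\bar p=\mathbb E_kp$. Bayes' rule gives the equality below, and two uses of Brascamp–Lieb give the inequalities:

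$$\mathbb E_k\|\eta_{k+1}-\eta_k\|^2=\frac{\|\operatorname{Cov}_k(\theta,p)\|^2}{\bar p(1-\bar p)}\le\frac{\lambda^2\operatorname{Var}_kp}{\bar p(1-\bar p)}\le\frac{\lambda^4\,\mathbb E_k[p^2(1-p)^2]}{\bar p(1-\bar p)}.\tag{12}$$

**The term $d\sqrt K$.** Take $b=0$ and $\varrho=c_1(1\wedge d/\sqrt K)$ for a small constant $c_1$. Choose the actions so that $\max_uu^\top\theta\ge\|\theta\|/2$ for all $\theta$.

By concavity of $p(1-p)$, the right side of (12) is at most $\lambda^4/4$. Hence $\mathbb E\|\eta_k\|\le\lambda^2\sqrt K/2\le c_1\varrho/2$. Since $|\operatorname{sig}(z)-\frac12-\frac z4|\le z^2$, each episode has expected regret at least

$$\tfrac18\mathbb E\|\theta\|-\tfrac14\mathbb E\|\eta_k\|-2\varrho^2\ge c\varrho$$

when $c_1$ is small enough. Thus

$$\mathfrak R\ge cH\min\{K,d\sqrt K\}.\tag{13}$$

**The term $d^2e^R$.** Let $R_0\le R\le\sqrt d$, where $R_0$ is a large absolute constant. Take $\varrho=R$, so that $\lambda\le1$, and take $e^b=\lceil e^R\rceil$. Choose the actions so that $\max_uu^\top\theta\ge\|\theta\|-1$ on $\mathbb B(R)$.

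By (10), $\|\theta\|\ge R-3$ with probability at least $1/2$. The expected optimal success probability is therefore at least $c_2:=\operatorname{sig}(-5)/2$.

Suppose $\|\eta_k\|\le1$. For large $R_0$, (11) gives $\bar p\le e^{3/2-R}\le c_2/4$ and $\mathbb E_kp^2\le e^{4-2R}$. By Chebyshev's inequality, $u^\top\theta\ge-3$ with posterior probability at least $3/4$, so $\bar p\ge ce^{-R}$. The right side of (12) is thus at most $C\lambda^4e^{-R}$.

Stop the martingale when its norm first exceeds $1$. Markov's inequality gives

$$\Pr\Big(\max_{k\le n}\|\eta_k\|>1\Big)\le Cn\lambda^4e^{-R}\le c_2/4\qquad\text{for }n\le c\,e^R/\lambda^4.$$

For large $R_0$ this range contains $n=1$. In each of these episodes the learner succeeds with probability at most $c_2/2$. Since $\lambda^4=R^4/d^2$,

$$\mathfrak R\ge cH\min\{K,d^2e^R/R^4\}\qquad\text{if }R_0\le R\le\sqrt d.\tag{14}$$

### C.3 Proof of Theorem 2

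Write $\Psi=\Psi_d(R)$. In view of (13), it remains to show that $\mathfrak R\ge cH\min\{K,d^2\Psi/\log^4(eK)\}$.

If $\Psi\le64\vee e^{R_0}$, this follows from (13), because $K\wedge d^2\le K\wedge d\sqrt K$. Otherwise $\Psi>64$ and $R>R_0$. If also $\Psi\ge K$, then (9) suffices.

In the remaining case $\Psi<K$. Proposition 1 gives $\log\Psi\ge(R\wedge\sqrt d)-1/2$, so $R\wedge\sqrt d\le\log(eK)$.

- If $R\le\sqrt d$, then $R^4\le\log^4(eK)$, and (14) applies with $\Psi\le e^R$.
- If $R>\sqrt d$, then $d^2\le\log^4(eK)$, and (9) applies. ∎

### C.4 Proof of Proposition 2

Put $t=(d+3)\log R$ and $J=\lfloor R/(2t)\rfloor$. For $j\le J$, let $R_j=R-(j-1)t\ge R/2$. A maximal packing of the sphere gives unit vectors $u_1,\dots,u_N$ with $u_i^\top u_{i'}\le1-2t/R$ for $i\ne i'$. Here $N$ is of order $(R/t)^{(d-1)/2}$, with constants depending on $d$.

Use $J$ consecutive stages of $JN$ episodes, each stage with its own initial state. For large $R$ we have $K=J^2N\le R^{(d+3)/2}$, so $Ke^{1-t}=o(1)$.

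Stage $j$ offers one safe action, with vector $0$ and success probability $1/4$. It also offers $N$ risky actions $(j,i)$, with vector $u_i$ and an offset in $[R_j-1,R_j]$. We consider two kinds of parameter.

- Under $\theta=0$, every risky action succeeds with probability at most $e^{1-t}$.
- Under $\theta=R_ju_i$, action $(j,i)$ succeeds with probability at least $1/2$. Every other risky action in stages $1,\dots,j$ succeeds with probability at most $e^{1-t}$.

Run the learner in a reference environment where risky actions always fail.

Suppose it tries at least $JN/2$ distinct risky actions in expectation. This run can be coupled with the run under $\theta=0$ so that they agree with probability $1-o(1)$. Under $\theta=0$ the learner then tries at least $(\frac12-o(1))JN$ risky actions in expectation, each at cost $\frac14-o(1)$.

Otherwise, some action $(j,i)$ is never tried with probability at least $1/2$. Under $\theta=R_ju_i$, couple the runs until that action is tried or stage $j$ ends. The action stays untried with probability at least $\frac12-o(1)$. On that event, each of the $JN$ episodes of stage $j$ has regret at least $1/4$.

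In both cases the bandit regret is at least $cJN\ge c_d(R/\log R)^{(d+1)/2}$. ∎

## Appendix D. Limitations

All results assume that the MNL model is correct and that the reachable sets are known. Algorithm 1 enumerates policies and a parameter net, so it is not computationally efficient.

The lower bounds use large action sets and reachable sets of size up to $e^{O(R)}$. The minimax additive term may be smaller if these sizes are restricted.

For arbitrary initial states, we prove optimality of the additive term only when $R\le\sqrt d$ or when $d\ge2$ is fixed. In the latter case, Proposition 2 establishes the exponent of $R$ but does not give the minimax value for every $K$. We make no optimality claim for the additive term in Remark 1.
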